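\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,xcolor,mdframed}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newmdenv[skipabove=7pt,skipbelow=7pt,backgroundcolor=blue!8,linewidth=1pt]{tBox}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{stp}{Step}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{theorem}{\begin{tBox}\begin{thm}}{\end{thm}\end{tBox}}
\newenvironment{step}{\begin{tBox}\begin{stp}}{\end{stp}\end{tBox}}

\newcommand{\identity}{\mathds{1}}
\newcommand{\hs}{\mathcal H}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
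\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Superadditivity under a bounded interaction]{Superadditivity of quantum relative entropy under a bounded interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\sigma_{AB}\propto\exp(K_A+K_B+V)$ be the Gibbs state of two finite dimensional quantum systems, with arbitrary local terms and an interaction of norm $\norm V_\infty\le J$ that need not commute with them. We prove that $\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\le\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}$ for every state $\rho_{AB}$, with a constant $\alpha<2$ that depends on $J$ alone. One can take $\alpha=2-e^{-2J}/6$ for every $J$, and $\alpha=1+J+O(J^{13/12})$ as $J\to0$. Two Ising spins require $\alpha\ge1+\tanh J$, so the exponential rate in the first bound and the linear term in the second are optimal. If quantum side information is allowed, no such constant exists for any $J>0$.
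\end{abstract}

\maketitle

\section{Introduction and notation}

For density operators $\rho$ and $\sigma$ on a finite dimensional Hilbert space, with $\sigma$ of full rank, the \textit{quantum relative entropy} is $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$. On a bipartite space $\hs_{AB}=\hs_A\otimes\hs_B$, it can be compared with the relative entropies of the marginals through inequalities of the form
\begin{equation}\label{eq:main}
\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\le\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}\qquad\text{for all states }\rho_{AB}.
\end{equation}
Monotonicity under partial traces always gives $\alpha=2$, and \textit{superadditivity} is the statement that $\alpha=1$ is allowed when $\sigma_{AB}$ is a product. Following classical results of Cesi \cite{cesi} and of Dai Pra, Paganoni and Posta \cite{dpp}, Capel, Lucia and P\'erez-Garc\'ia \cite{clp} proved \eqref{eq:main} with $\alpha=1+2\norm{H(\sigma_{AB})}_\infty$, where
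\[
H(\sigma_{AB})=(\sigma_A\otimes\sigma_B)^{-1/2}\,\sigma_{AB}\,(\sigma_A\otimes\sigma_B)^{-1/2}-\identity_{AB}.
\]

The states that motivate this bound are Gibbs states. A Gibbs state is specified through its logarithm, however, and what one knows about it is the strength of the coupling between $A$ and $B$. The purpose of this paper is to decide whether that information is enough. Consider the states
\begin{equation}\label{eq:gibbs}
\sigma_{AB}=Z^{-1}\exp(K_A+K_B+V),\qquad\norm V_\infty\le J,
\end{equation}
where $K_A$, $K_B$ and $V$ are Hermitian operators on $\hs_A$, $\hs_B$ and $\hs_{AB}$, and $Z$ normalizes the trace. The inverse temperature is absorbed in these operators. Let $\alpha(J)$ be the smallest constant for which \eqref{eq:main} holds for every state \eqref{eq:gibbs}, in all finite dimensions and with no restriction on $K_A$ and $K_B$. Is $\alpha(J)<2$, and does $\alpha(J)$ tend to $1$ as $J\to0$?

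When $V$ commutes with $K_A+K_B$, one has $\norm{H(\sigma_{AB})}_\infty\le e^{4J}-1$. Without commutativity there is no estimate of this kind. For each $J>0$, there are two-qubit states \eqref{eq:gibbs} for which $\norm{H(\sigma_{AB})}_\infty$ is arbitrarily large, and in which two local measurements have correlation coefficient arbitrarily close to $1$ (Remark \ref{rem:example}). Nevertheless, the answer to both questions is positive.

\begin{theorem}\label{thm:main}
For every $J\ge0$,
\begin{equation}\label{eq:allJ}
1+\tanh J\ \le\ \alpha(J)\ \le\ 2-\tfrac16\,e^{-2J}.
\end{equation}
Moreover, there is an absolute constant $C$ such that
\begin{equation}\label{eq:smallJ}
\alpha(J)\le1+J+C\,J^{13/12}.
\end{equation}
In particular, $\frac16e^{-2J}\le2-\alpha(J)\le2e^{-2J}$ for all $J$, and $\alpha(J)=1+J+o(J)$ as $J\to0$.
\end{theorem}

The lower bound comes from two classical Ising spins. Thus, to first order at weak coupling, and up to a constant factor in $2-\alpha$ at any coupling, two arbitrary quantum bodies behave no worse than that pair.

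We are not aware of an earlier proof that $\alpha(J)<2$ for any $J>0$. Inequality \eqref{eq:main} with $\alpha<2$ is equivalent to a quasi-factorization of the relative entropy \cite{clp2}, a subject surveyed in \cite{review}. For finite-range spin chains, imaginary-time locality controls $H(\sigma_{AB})$ when the regions are far apart \cite{bcp}, and it leads to the quasi-factorization with additive error used in \cite{cps}. The constants there depend on the Hamiltonian inside the regions. Related inequalities for pairs of conditional expectations have constants governed by an index, by an $L^1\to L^\infty$ or completely positive mixing condition, or by hypercontractivity \cite{bcr,laracuente,gaorouze,gaowang}. For classical systems the question is answered by a change of measure in the manner of Holley and Stroock \cite{hs} (Remark \ref{rem:classical}). A quantum change of measure for log-Sobolev constants was developed in \cite{jlr}. In our setting, the obstacle to such an argument is that a bounded change of $\log\sigma$ gives no comparison of the states in the operator order.

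We work instead with a partition function in complex local fields. The method goes back to Epstein's proof of Lieb's concavity theorem \cite{epstein}, which in our setting corresponds to $\alpha=2$. To get below $2$, we combine it with Stahl's solution of the Bessis--Moussa--Villani conjecture \cite{stahl}. Two ideas have counterparts for classical distributions: the passage from variance bounds under all external fields to an entropy bound \cite{ajkpv}, and the derivation of variance bounds from the behaviour of a generating function in a sector \cite{aasv}.

\subsection{Notation}

All Hilbert spaces are finite dimensional. We assume $\dim\hs_A,\dim\hs_B\ge2$, since otherwise \eqref{eq:main} holds with $\alpha=1$. Operators on one factor are identified with their extensions to $\hs_{AB}$, and scalars with multiples of the identity. The index $j$ ranges over $\{A,B\}$. We write $\norm\cdot_1$ and $\norm\cdot_\infty$ for the trace and operator norms, $\re M=(M+M^*)/2$ and $\im M=(M-M^*)/2i$ for the Hermitian parts of an operator, and $\CC_+$ for the open upper half-plane. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, except in Taylor and Laurent expansions and in Remark \ref{rem:example}.

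Adding scalars to the local terms in \eqref{eq:gibbs}, we always arrange that
\begin{equation}\label{eq:normalization}
\tr e^{K_A}=\tr e^{K_B}=1,\qquad\text{so that}\qquad|\log Z|\le J.
\end{equation}

\subsection{Relative entropy and its Hessian}

For a full-rank state $\sigma$ and Hermitian operators $S,S'$, the \textit{Bogoliubov--Kubo--Mori inner product} and the derivative of the logarithm at $\sigma$ are
\[
\langle S,S'\rangle_\sigma=\int_0^1\tr[\sigma^sS\sigma^{1-s}S']\,ds,\qquad
\TT_\sigma(S)=\int_0^\infty(\sigma+s)^{-1}S(\sigma+s)^{-1}\,ds.
\]
We put $\Var_\sigma(S)=\langle S,S\rangle_\sigma-\tr[\sigma S]^2$ and $\chi^2_\sigma(S)=\tr[S\,\TT_\sigma(S)]$. The standard facts that we need are listed next.

\begin{prop}[see \cite{bhatia,ohyapetz}]\label{prop:standard}
Let $\sigma,\omega$ be full-rank states and $K,S,S'$ Hermitian operators.
\begin{enumerate}
\item \textbf{Free energy.} The map $K\mapsto\log\tr e^K$ is convex, monotone and $1$-Lipschitz for $\norm\cdot_\infty$. Its Hessian is $\Var_\tau$, where $\tau=e^K/\tr e^K$.
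\item \textbf{Variational principle.} $\tr[\omega S]-\log\tr e^{\log\sigma+S}\le\ent\omega\sigma$.
\item \textbf{Hessian.} If $\tr S=0$, then $\frac{d^2}{dt^2}\ent{\omega+tS}\sigma\big|_{t=0}=\chi^2_\omega(S)$.
\item \textbf{Duality.} $\langle\TT_\sigma(S),S'\rangle_\sigma=\tr[SS']$ and $\langle S,S\rangle_\sigma\le\norm S_\infty^2$. Hence, by the Cauchy--Schwarz inequality, $\norm S_1^2\le\chi_\sigma^2(S)$.
\end{enumerate}
\end{prop}

The marginal $\sigma_A$ of a state \eqref{eq:gibbs} can be far from $e^{K_A}$ on a logarithmic scale, but only in one direction.

\begin{lemma}\label{lem:marginal}
Under \eqref{eq:gibbs} and \eqref{eq:normalization}, we have $K_j\le\log\sigma_j+2J$.
\end{lemma}

\begin{proof}
For every state $\omega$ on $\hs_A$, monotonicity of the relative entropy gives
\[
\ent\omega{\sigma_A}\le\ent{\omega\otimes e^{K_B}}{\sigma_{AB}}=\ent\omega{e^{K_A}}-\tr[(\omega\otimes e^{K_B})V]+\log Z.
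\]
Thus $\tr[\omega(K_A-\log\sigma_A)]\le2J$ for all $\omega$. The same argument applies to $B$.
\end{proof}

\section{Proof of the main result}

The upper bounds are proved in four steps. The first reduces \eqref{eq:main} to an inequality between quadratic forms. The second shows that this inequality holds if a certain analytic function omits a certain set of values. The third and fourth verify that condition, for arbitrary and for small $J$ respectively.

Given a state $\sigma=\sigma_{AB}$ as in \eqref{eq:gibbs} and traceless Hermitian operators $a$ on $\hs_A$ and $b$ on $\hs_B$, we write
\begin{equation}\label{eq:XN}
X=\TT_{\sigma_A}(a)+\TT_{\sigma_B}(b),\qquad N_A=\chi^2_{\sigma_A}(a),\quad N_B=\chi^2_{\sigma_B}(b),\quad N=N_A+N_B.
\end{equation}
Observe that $\tr[\sigma X]=0$.

\begin{step}\label{step:1}
Let $\alpha>0$. Suppose that $\langle X,X\rangle_\sigma\le\alpha N$ for every state $\sigma$ of the form \eqref{eq:gibbs} and all $a,b$. Then $\alpha(J)\le\alpha$.
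\end{step}

\begin{proof}
Fix $\sigma$ as in \eqref{eq:gibbs} and a state $\rho=\rho_{AB}$, which by continuity may be taken of full rank. Let $\mathcal L$ be the real space of operators $Y=Y_A+Y_B$ with $Y_j$ traceless and Hermitian. For $t\in[0,1]$ put $\rho^t=\sigma+t(\rho-\sigma)$ and
\[
\gamma(t)=\max_{Y\in\mathcal L}\big\{\tr[\rho^tY]-\log\tr e^{\log\sigma+Y}\big\}.
\]
This is the dual problem of quantum entropic optimal transport \cite{fgp}. The maximum is attained: the expression in braces is at most $\tr[\rho^tY]-\lambda_{\max}(Y)-\log\lambda_{\min}(\sigma)$, and $\tr[\rho^tY]-\lambda_{\max}(Y)$ is positively homogeneous and negative for $Y\ne0$. The Hessian is negative definite on $\mathcal L$, so the maximizer $Y_t$ is unique and smooth in $t$.

The state $\sigma^t\propto e^{\log\sigma+Y_t}$ is again of the form \eqref{eq:gibbs}, with the same $V$. By stationarity, it has the same marginals as $\rho^t$. Since $Y_0=0$, we have $\gamma(0)=\gamma'(0)=0$. The Hessian of a Legendre transform is the inverse of the original Hessian, so
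\[
\gamma''(t)=\max_{Y\in\mathcal L}\big\{2\tr[(\rho-\sigma)Y]-\Var_{\sigma^t}(Y)\big\}.
\]
The last expression in braces is unchanged when a scalar is added to $Y$. We may therefore insert $Y=X/\alpha$, where $X$ and $N$ are given by \eqref{eq:XN} for the state $\sigma^t$, with $a=\rho_A-\sigma_A$ and $b=\rho_B-\sigma_B$. As $\tr[(\rho-\sigma)X]=N$, the hypothesis gives
\[
\gamma''(t)\ge\frac N\alpha=\frac1\alpha\,\frac{d^2}{dt^2}\big[\ent{\rho^t_A}{\sigma_A}+\ent{\rho^t_B}{\sigma_B}\big].
\]
Integrating twice and using $\gamma(1)\le\ent\rho\sigma$, we obtain \eqref{eq:main}.
\end{proof}

We now introduce the complex partition function. Fix $\lambda\in(\frac12,1)$ and set
\[
\theta=\lambda\pi,\qquad\Sigma=\{re^{i\phi}:r>0,\ 0<\phi<2\theta\}.
\]
The sector $\Sigma$ contains $\CC_+$. Call a pair of operators $M_A$ on $\hs_A$ and $M_B$ on $\hs_B$ \textit{admissible} if $0<\im M_j<\theta$ for both $j$. To such a pair we attach the numbers
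\begin{equation}\label{eq:traces}
f=\tr e^{M_A+M_B+V},\quad f_j=\tr e^{M_j},\quad m_j=\tr e^{\re M_j},\quad\zeta=\frac f{m_Am_B},\quad\zeta_j=\frac{f_j}{m_j},
\end{equation}
where the traces defining $f_j$ and $m_j$ are taken over $\hs_j$.

The pairs of interest are, for $z\in\CC_+$ and with the principal logarithm,
\begin{equation}\label{eq:Mz}
\begin{aligned}
M_A(z)&=K_A+\lambda\big[\log(z\sigma_A+a)-\log\sigma_A\big],\\
M_B(z)&=K_B+\lambda\big[\log(z\sigma_B+b)-\log\sigma_B\big].
\end{aligned}
\end{equation}
They are admissible because $\im W>0$ implies $0<\im\log W<\pi$, as in \cite{epstein}. Indeed, $\log W=\int_0^\infty[(1+s)^{-1}-(W+s)^{-1}]\,ds$ and $\im(W+s)^{-1}<0$, which gives the lower bound. The upper bound follows by applying the lower one to $\log(-W^*)=(\log W)^*+i\pi$.

We write $f(z)$, $f_j(z)$, and so on, for the numbers \eqref{eq:traces} attached to \eqref{eq:Mz}, and we put $F(z)=f(z)/Z$. In the next step, the parameter $t$ and the function $g$ allow $F$ to leave $\Sigma$ in a controlled way. They will be needed only for \eqref{eq:smallJ}.

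\begin{step}\label{step:2}
Let $t\ge0$, and let $g\ge0$ be a harmonic function on $\CC_+$ with $\lim_{y\to\infty}y\,g(iy)=k<\infty$. Suppose that, at every $z\in\CC_+$ with $\im z>g(z)$, either $F(z)\in\Sigma$ or $|F(z)|<t^\lambda$. Then
\[
\lambda\,\langle X,X\rangle_\sigma\le N+2t+4k.
\]
\end{step}

\begin{proof}
We first expand $F$ at infinity. For small $w$, write
\[
\log(\sigma_A+wa)-\log\sigma_A=w\,\TT_{\sigma_A}(a)+w^2Q_A+O(w^3).
\]
The terms of order $w$ in the identity $\tr[(\sigma_A+wa)\frac d{dw}\log(\sigma_A+wa)]=\tr a=0$ give $\tr[\sigma_AQ_A]=-N_A/2$, and likewise for $B$. For large $z\in\CC_+$ we have $\log(z\sigma_A+a)=\log z+\log(\sigma_A+a/z)$. Hence $F(z)=z^{2\lambda}\widehat F(1/z)$, where $\widehat F$ is analytic near $0$, real on the real axis, and
\[
\log\widehat F(w)=\lambda q\,w^2+O(w^3),\qquad q=\tfrac12\big(\lambda\langle X,X\rangle_\sigma-N\big).
\]
The function
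\[
R_t(z)=z\sqrt{\widehat F(1/z)^{1/\lambda}-t/z^2}=z+\frac{q-t}{2z}+O(z^{-2})
\]
has real Laurent coefficients, so $\im R_t(z)>0$ for all sufficiently large $z\in\CC_+$. The same holds for $R_0$. For such $z$ we get $F=R_0^{2\lambda}\in\Sigma$ and $F^{1/\lambda}-t=R_t^2$. Here and below, powers of points of $\Sigma$ are taken with the argument in $(0,2\theta)$.

Next, define a function $\psi\ge0$ on the open set $\mathcal D=\Sigma\cup\{w:|w|<t^\lambda\}$ by
\[
\psi(w)=\re\sqrt{t-w^{1/\lambda}}\quad\text{on }\Sigma,\qquad\psi(w)=\sqrt{t-|w|^{1/\lambda}}\quad\text{on }\mathcal D\setminus\Sigma,
\]
with the principal square root. It is harmonic on $\Sigma$, where $w^{1/\lambda}\notin[0,\infty)$. In the interior of $\mathcal D\setminus\Sigma$ it is a concave function of $\log|w|$, hence superharmonic. On the two radii separating these regions the formulas agree and both have zero angular derivative, so $\psi$ is of class $C^1$ across them. If $t>0$, then $\psi$ is continuous at the origin, which is therefore a removable point. It follows that $\psi$ is superharmonic on $\mathcal D$. For large $z\in\CC_+$ we have $\psi(F(z))=\im R_t(z)$.

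By hypothesis, $F$ maps the open set $\Omega=\{z\in\CC_+:\im z>g(z)\}$ into $\mathcal D$. Thus
\[
U(z)=\psi(F(z))+g(z)-\im z
\]
is superharmonic on $\Omega$. At a finite boundary point of $\Omega$, either $g(z)-\im z\to0$ or $\im z\to0$, so $\liminf U\ge0$ there. The same is true at infinity, because $\psi(F(z))-\im z=O(1/|z|)$. The minimum principle gives $U\ge0$ on $\Omega$. Since $iy\in\Omega$ for large $y$, we conclude that
\[
0\le\lim_{y\to\infty}y\,U(iy)=-\frac{q-t}2+k,
\]
which is the claim.
\end{proof}

It remains to locate $f$ in the complex plane. For commuting operators, $f$ is an average of phases with positive weights. Stahl's theorem provides such a representation in general.

\begin{thm}[Stahl \cite{stahl}]\label{thm:stahl}
For Hermitian matrices $K$ and $S$, there is a unique probability measure $\nu_{K,S}$, supported in $[\lambda_{\min}(S),\lambda_{\max}(S)]$, such that
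\[
\tr e^{K+uS}=\tr e^K\int e^{us}\,d\nu_{K,S}(s)\qquad\text{for all }u\in\CC.
\]
\end{thm}

The theorem is usually stated for $S\ge0$ and $u\le0$, and the form above follows by a shift and analytic continuation. We use three immediate consequences. The second moment of $\nu_{K,S}$ is $\langle S,S\rangle_\tau$, where $\tau=e^K/\tr e^K$. The maximum of its support is $\lambda_{\max}(S)$, as one sees by letting $u\to+\infty$. Finally, for real $u$, the measure $\nu_{K+uS,S}$ is proportional to $e^{us}\,d\nu_{K,S}(s)$.

For an admissible pair, let $\mu$ be the measure $\nu_{K,S}$ with $K=\re M_A+\re M_B+V$ and $S=\im M_A+\im M_B$. It is supported in $(0,2\theta)$, and
\begin{equation}\label{eq:fmu}
f=\tr e^K\int e^{is}\,d\mu(s).
\end{equation}
The last part of the next lemma is the reason why our constants do not depend on $K_A$ and $K_B$. It lets us amplify a rare event, however small its probability, until a norm bound on $V$ becomes useful.

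\begin{lemma}\label{lem:moves}
Let $(M_A,M_B)$ be an admissible pair.
\begin{enumerate}
\item \textbf{One body.} $0<|\zeta_j|\le1$, $0<\arg\zeta_j<\theta$, and $\im\zeta_j\ge\cot(\theta/2)\,(1-\re\zeta_j)$.
\item \textbf{Reflection.} The pair $M_j^*+i\theta$ is admissible. Passing to it replaces $f$ by $e^{2i\theta}\bar f$, $\zeta_j$ by $e^{i\theta}\bar\zeta_j$, and $\mu$ by its image under $s\mapsto2\theta-s$. In particular, the condition $f\notin\Sigma$ is preserved.
\item \textbf{Tilting.} Suppose that $\im f\le0$. Then $\mu([\pi,2\pi))>0$, and for every $u\ge0$ the admissible pair $M_j+u\im M_j$ also has $\im f\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:stahl}, $\zeta_j$ is an average of points $e^{is}$ with $0<s<\theta$. These satisfy $\re(e^{-i\theta/2}e^{is})\ge\cos(\theta/2)$, which gives (1). Part (2) follows from the definitions. In (3), the first claim follows from \eqref{eq:fmu}, since $\sin s>0$ on $(0,\pi)$. For the tilted pair, $\im f$ is a positive multiple of
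\[
\int e^{u(s-\pi)}\sin s\,d\mu(s).
\]
This integral is nonincreasing in $u$, because $(s-\pi)\sin s\le0$ on $(0,2\pi)$.
\end{proof}

\begin{step}\label{step:3}
Let $\lambda=\frac12+\frac1{19}e^{-2J}$. Then $f\in\Sigma$ for every admissible pair. Consequently,
\[
\alpha(J)\le2-\tfrac16\,e^{-2J}.
\]
\end{step}

\begin{proof}
Suppose that $f\notin\Sigma$. After a reflection if necessary, the mean of $\mu$ is at most $\theta$. We have $\im f\le0$, so $\mu$ gives positive mass to $[\pi,2\pi)$. Since $\theta<\pi$, a suitable tilt brings the mean of $\mu$ to exactly $\theta$ while keeping $\im f\le0$. We show that this is impossible.

For the tilted pair, put
\[
K=\re M_A+\re M_B+V,\qquad S_j=\tfrac2\theta\im M_j-1,\qquad S_\pm=\tfrac12(S_A\pm S_B).
\]
Let $\nu_\pm=\nu_{K,S_\pm}$ and $\varphi_\pm(u)=\int e^{us}\,d\nu_\pm(s)$. Both measures are supported in $(-1,1)$. Since $\im M_A+\im M_B=\theta(1+S_+)$, the measure $\nu_+$ has mean zero. Set
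\[
\delta=1-\int s^2\,d\nu_+(s)>0.
\]
With $\tau=e^K/\tr e^K$, the parallelogram law gives
\[
\langle S_+,S_+\rangle_\tau+\langle S_-,S_-\rangle_\tau=\tfrac12\big(\langle S_A,S_A\rangle_\tau+\langle S_B,S_B\rangle_\tau\big)\le1,
\]
so that $\int s^2\,d\nu_-\le\delta$.

We now bound $\delta$ from below. If $V$ is removed from $K$, the products $\tr e^{K+uS_+}\tr e^{K-uS_+}$ and $\tr e^{K+uS_-}\tr e^{K-uS_-}$ split into the same four one-body traces, and so are equal. Restoring $V$ changes each of the four two-body traces by a factor in $[e^{-J},e^J]$. Therefore, for $u>0$,
\begin{equation}\label{eq:swap}
\sqrt{\varphi_+(u)\varphi_+(-u)}\le e^{2J}\sqrt{\varphi_-(u)\varphi_-(-u)}.
\end{equation}
The measures $(1\pm s)\,d\nu_+$ are probability measures with means $\pm(1-\delta)$, so Jensen's inequality yields
\[
\varphi_+(\pm u)\ge\tfrac12\int(1\pm s)\,e^{\pm us}\,d\nu_+\ge\tfrac12\,e^{u(1-\delta)}.
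\]
On the other side, $\cosh(us)\le1+s^2(\cosh u-1)$ for $|s|\le1$, whence
\[
\sqrt{\varphi_-(u)\varphi_-(-u)}\le\int\cosh(us)\,d\nu_-\le1+\tfrac12\,\delta e^u.
\]
Thus \eqref{eq:swap} implies $e^{-u\delta}\le e^{2J}(2e^{-u}+\delta)$. Taking $u=1/\delta$ and using $e^{-1/\delta}\le\delta/e$, we find
\[
\delta\ge\frac{e^{-2J}}{2+e}.
\]

For $|s|\le1$ we have $\cos(\pi s/2)\ge\frac\pi4(1-s^2)$, by the product formula for the cosine. We also have $\sin(\theta(1+s))\ge\cos(\pi s/2)-(\theta-\frac\pi2)(1+s)$. Hence
\[
\frac{\im f}{\tr e^K}=\int\sin(\theta(1+s))\,d\nu_+\ge\frac\pi4\,\delta-\Big(\theta-\frac\pi2\Big)\ge\pi e^{-2J}\Big(\frac1{4(2+e)}-\frac1{19}\Big)>0,
\]
because $4(2+e)<19$. This is the desired contradiction.

Step \ref{step:2} now applies with $t=0$ and $g=0$, and Step \ref{step:1} gives
\[
\alpha(J)\le\frac1\lambda=2-\frac{4e^{-2J}}{19+2e^{-2J}}\le2-\frac16\,e^{-2J}.\qedhere
\]
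\end{proof}

For small $J$ we will take $\lambda$ so close to $1$ that $f$ can leave $\Sigma$. Two lemmas describe where this happens. The first shows that it requires a strong cancellation in one of the one-body traces. The second bounds $m_j(z)$ wherever such a cancellation occurs.

We begin with a perturbation estimate. For any matrix $M$ and any unitarily invariant norm, $\norm{e^M}\le\norm{e^{\re M}}$ \cite[Theorem IX.3.1]{bhatia}. By H\"older's inequality, the term of order $n$ in the Dyson series of $e^{M+S}$ then has trace norm at most $\norm S_\infty^n\tr e^{\re M}/n!$. In particular, for $\norm S_\infty\le1$,
\begin{equation}\label{eq:dyson}
\norm{e^M}_1\le\tr e^{\re M},\qquad\big|\tr e^{M+S}-\tr e^M-\tr[Se^M]\big|\le\norm S_\infty^2\,\tr e^{\re M}.
\end{equation}

\begin{lemma}\label{lem:exit}
Let $J>0$ be smaller than a suitable absolute constant, and let $\lambda=1-J^{3/2}$. If an admissible pair has $f\notin\Sigma$, then at least one of the following holds:
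\begin{itemize}
\item[(a)] $|\zeta_A|,|\zeta_B|\le J^{1/6}$ and $|\zeta|\le J+CJ^{7/6}$;
\item[(b)] for some $j$, we have $|\zeta_j|\le CJ^{1/4}$ and $\min\{\im\zeta_j,\im(e^{i\theta}\bar\zeta_j)\}\le CJ^{5/6}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first derive some estimates for a general admissible pair. Write $\zeta_j=p_j+iq_j$, so that $0<q_j\le1$. Let $S$ be Hermitian on $\hs_j$ with $\norm S_\infty\le1$, and let $0<s\le1$. Lemma \ref{lem:moves}(1), applied to $M_j-sS$, and \eqref{eq:dyson} give
\[
0\le\im\tr e^{M_j-sS}\le m_jq_j-s\tr[S\im e^{M_j}]+s^2m_j.
\]
Choosing $s=\sqrt{q_j}$ and optimizing over $S$, we get $\norm{\im e^{M_j}}_1\le2m_j\sqrt{q_j}$. Now apply \eqref{eq:dyson} to $M_A+M_B$ and $V$, and use
\[
\im(e^{M_A}\otimes e^{M_B})=\re e^{M_A}\otimes\im e^{M_B}+\im e^{M_A}\otimes\re e^{M_B}.
\]
The result is
\begin{equation}\label{eq:pert}
|\zeta-\zeta_A\zeta_B|\le J+J^2,\qquad|\im(\zeta-\zeta_A\zeta_B)|\le2J\big(\sqrt{q_A}+\sqrt{q_B}\big)+J^2.
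\end{equation}
Suppose that the pair has $\im f\le0$ and $0<p_B\le p_A$. The second inequality in \eqref{eq:pert} gives
\[
p_Bq_A+p_Aq_B\le2J\sqrt{q_A}+2J\sqrt{q_B}+J^2\le\frac{p_Bq_A+p_Aq_B}2+\frac{2J^2}{p_B}+\frac{2J^2}{p_A}+J^2.
\]
Moreover $q_B\ge J^{3/2}(1-p_B)$ by Lemma \ref{lem:moves}(1), since $\cot(\theta/2)=\tan(\pi J^{3/2}/2)$. Hence
\begin{equation}\label{eq:pq}
q_B\le\frac{10J^2}{p_Ap_B},\qquad p_B^2\,(1-p_B)\le10\sqrt J.
\end{equation}

Now let $f\notin\Sigma$. The statement of the lemma is invariant under reflection, so we may assume $\arg\zeta_A+\arg\zeta_B\le\theta$. From $f\notin\Sigma$ we get $\im\zeta\le0$ and $\re\zeta\ge|\zeta|\cos(2\pi J^{3/2})$. There are two cases.

Suppose first that $\re(\zeta_A\zeta_B)\le J^{7/6}$. Then \eqref{eq:pert} gives $|\zeta|\le J+CJ^{7/6}$, and in turn $|\zeta_A\zeta_B|\le3J$. Either (a) holds, or one of $|\zeta_A|,|\zeta_B|$ exceeds $J^{1/6}$. In that event the other is at most $3J^{5/6}$, and (b) holds.

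Suppose now that $\re(\zeta_A\zeta_B)>J^{7/6}$. Then $\arg\zeta_A+\arg\zeta_B<\pi/2$, so $p_A,p_B>0$ and $p_Ap_B>J^{7/6}$. By symmetry, let $p_B\le p_A$. We claim that $p_B<\frac12$.

To see this, tilt the pair by $u\ge0$. As $u\to\infty$, the measure representing $\zeta_j$ concentrates at the top of its support, so $\zeta_j\to\exp(i\lambda_{\max}(\im M_j))$. By Lemma \ref{lem:moves}(3), $\lambda_{\max}(\im M_A)+\lambda_{\max}(\im M_B)\ge\pi$, so one of the two limits has nonpositive real part. If $p_B\ge\frac12$ at $u=0$, some tilted pair would thus have $\min\{p_A,p_B\}=\frac12$ and $\im f\le0$. For that pair \eqref{eq:pq} reads $\frac18\le10\sqrt J$, which is false for small $J$. This proves the claim.

Applying \eqref{eq:pq} to the original pair, we obtain $p_B\le\sqrt{20}\,J^{1/4}$ and $q_B\le10J^{5/6}$, so (b) holds.
\end{proof}

We return to the pairs \eqref{eq:Mz}. By Lemma \ref{lem:moves}(1), the functions $G_j(z)=f_j(z)^{1/\lambda}$ map $\CC_+$ holomorphically into itself. By \eqref{eq:normalization}, $G_j(iy)/iy\to1$ as $y\to\infty$. The Nevanlinna representation of such functions then gives
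\begin{equation}\label{eq:julia}
\im G_j(z)\ge\im z\qquad(z\in\CC_+).
\end{equation}

\begin{lemma}\label{lem:mass}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $J\le1$, $\lambda\in(\frac12,1)$, $N_j>0$ and $z\in\CC_+$. If $|\zeta_j(z)|\le\varepsilon\le\varepsilon_0$, then
\[
m_j(z)\le e^{2J+C\sqrt\varepsilon}\,N_j^{\lambda/2}.
\]
\end{lemma}

\begin{proof}
Take $j=A$ and write $z=x+iy$ and $n=\sqrt{N_A}$. For $v\in\R$ put
\[
S=\tfrac2\theta\im M_A(z)-1,\qquad m(v)=\tr\exp\big(\re M_A(z)+\lambda vS\big),
\]
so that $m(0)=m_A(z)$. We bound $m(v)$ from above using boundary values, and from below using the hypothesis.

Each function $z\mapsto\langle\phi,M_A(z)\phi\rangle$ has bounded imaginary part. After a conformal map to the disc it belongs to the Hardy space $H^2$, so it is the Poisson integral of its boundary values. Hence $M_A(z)=\EE\,M_A(\xi+i0)$, where $\xi=x+yT$ and $T$ is a standard Cauchy variable. For all but finitely many real $\xi$, the operator $c_\xi=\xi\sigma_A+a$ is invertible, and the logarithm in \eqref{eq:Mz} has boundary value $\log|c_\xi|+i\pi P_\xi$. Here $P_\xi$ projects onto the negative eigenspaces of $c_\xi$. It follows that
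\[
\re M_A(z)+\lambda vS=\EE\big[K_A+\lambda(\log\omega_\xi-\log\sigma_A)\big],\qquad\omega_\xi=|c_\xi|\,e^{v(2P_\xi-1)}.
\]
By Lemma \ref{lem:marginal} and Proposition \ref{prop:standard}(1),
\[
\log m(v)\le2J+\EE\log\tr e^{(1-\lambda)\log\sigma_A+\lambda\log\omega_\xi}\le2J+\lambda\,\EE\log\tr\omega_\xi.
\]
We have $\tr c_\xi=\xi$ and $\norm{c_\xi}_1^2\le\chi^2_{\sigma_A}(c_\xi)=\xi^2+n^2$. Therefore
\[
\tr\omega_\xi=\norm{c_\xi}_1\cosh v-\xi\sinh v\le n\cosh\big(\arsinh(\xi/n)-v\big),
\]
and so
\begin{equation}\label{eq:upper}
\log m(v)\le2J+\lambda\log n+\lambda\,\EE\log\cosh\big(\arsinh(\xi/n)-v\big).
\end{equation}

For $v=0$, the identity $\EE\log|\xi+in|=\log|z+in|$ turns \eqref{eq:upper} into $m_A(z)\le e^{2J}|z+in|^\lambda$. Combining this with \eqref{eq:julia} and the hypothesis, we get
\[
y\le|f_A(z)|^{1/\lambda}\le e^2\varepsilon\,|z+in|,\qquad\text{hence}\qquad y\le C\varepsilon\sqrt{x^2+n^2}.
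\]
From now on let $v=\arsinh(x/n)$. Then $\xi/n=\sinh v+h\cosh v$ with $|h|\le C\varepsilon|T|$. For all real $h$,
\[
\big|\arsinh(\sinh v+h\cosh v)-v\big|\le C(1+|v|)\sqrt{|h|}.
\]
Indeed, the left side is at most $2|h|$ when $|h|\le\frac12$, by the mean value theorem, and it is always at most $2|v|+\log(3+2|h|)$. Since $\log\cosh s\le|s|$ and $\EE\sqrt{|T|}<\infty$, inequality \eqref{eq:upper} gives
\begin{equation}\label{eq:upper2}
\log m(v)\le2J+\lambda\log n+C\sqrt\varepsilon\,(1+|v|).
\end{equation}

For the lower bound, let $\nu=\nu_{\re M_A(z),S}$, a measure on $[-1,1]$. The hypothesis says that $|\int e^{i\theta s/2}\,d\nu|\le\varepsilon$. Since $\cos(\theta s/2)\ge1-|s|$, the real part gives $\int(1-|s|)\,d\nu\le\varepsilon$. With the convention $\sgn0=1$, we also have
\[
|\sin(\theta s/2)-\sgn(s)\sin(\theta/2)|\le\tfrac\pi2(1-|s|),
\]
so the imaginary part gives $|\int\sgn(s)\,d\nu|\le C\varepsilon$. Thus $[-1,0)$ and $[0,1]$ both have mass $\frac12+O(\varepsilon)$, and the conditional means of $s$ on them are $-1+O(\varepsilon)$ and $1+O(\varepsilon)$. Jensen's inequality on each of the two intervals yields
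\begin{equation}\label{eq:lower}
\frac{m(v)}{m_A(z)}=\int e^{\lambda vs}\,d\nu(s)\ge e^{-C\varepsilon(1+|v|)}\cosh(\lambda v).
\end{equation}
From \eqref{eq:upper2} and \eqref{eq:lower},
\[
\log m_A(z)\le2J+\lambda\log n+C\sqrt\varepsilon\,(1+|v|)-\log\cosh(\lambda v).
\]
Finally, $|v|\le2\log\cosh(\lambda v)+2\log2$. If $\varepsilon_0$ is small enough, the last two terms therefore add up to at most $C\sqrt\varepsilon$.
\end{proof}

\begin{step}\label{step:4}
There is an absolute constant $C$ such that $\alpha(J)\le1+J+CJ^{13/12}$ for all $J\ge0$.
\end{step}

\begin{proof}
Since $\alpha(0)\le1$ and $\alpha(J)\le2$, it suffices to treat small $J>0$. Let $\lambda=1-J^{3/2}$. We verify the hypothesis of Step \ref{step:1}. By continuity and homogeneity, we may assume that $N_A,N_B>0$ and $N_A+N_B=1$. Let $z\in\CC_+$ be such that $F(z)\notin\Sigma$, and apply Lemma \ref{lem:exit}.

In case (a), Lemma \ref{lem:mass} applies to both factors with $\varepsilon=J^{1/6}$. Since $N_AN_B\le\frac14$ and $Z\ge e^{-J}$,
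\[
|F(z)|=\frac{|\zeta|\,m_Am_B}Z\le2^{-\lambda}J\,\big(1+CJ^{1/12}\big).
\]
Hence $|F(z)|<t\le t^\lambda$, where $t=\frac12J+C_1J^{13/12}$ and $C_1$ is a suitable absolute constant.

In case (b), Lemma \ref{lem:mass} gives $m_j(z)\le2$. So $|f_j(z)|\le CJ^{1/4}\le1$, and thus $|G_j(z)|\le|f_j(z)|$. Let $\phi=\arg f_j(z)\in(0,\theta)$. Concavity of the sine on $[0,\pi]$ gives $\lambda\sin(\phi/\lambda)\le\min\{\sin\phi,\sin(\theta-\phi)\}$. By \eqref{eq:julia},
\[
\im z\le|G_j(z)|\sin(\phi/\lambda)\le\frac{m_j(z)}\lambda\min\{\im\zeta_j,\im(e^{i\theta}\bar\zeta_j)\}.
\]
Therefore, for an absolute constant $C_2$,
\begin{equation}\label{eq:caseb}
|G_j(z)|\le r:=C_2J^{1/4},\qquad\im z\le\eta:=C_2J^{5/6}.
\end{equation}

To exclude these points, consider the positive harmonic function
\[
g(z)=4r\eta\sum_{j\in\{A,B\}}\im\frac{-1}{G_j(z)+ir},\qquad k=\lim_{y\to\infty}y\,g(iy)=8r\eta=O(J^{13/12}).
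\]
Under \eqref{eq:caseb}, the $j$-th summand is at least $r/(2r)^2$, so $g(z)\ge\eta\ge\im z$. Hence case (b) cannot occur where $\im z>g(z)$, and the hypothesis of Step \ref{step:2} is satisfied. We obtain
\[
\langle X,X\rangle_\sigma\le\frac{1+2t+4k}{1-J^{3/2}}\le1+J+CJ^{13/12},
\]
and Step \ref{step:1} concludes the proof.
\end{proof}

Steps \ref{step:3} and \ref{step:4} are the upper bounds of Theorem \ref{thm:main}. For the lower bound, take classical spins $s,s'\in\{\pm1\}$ with $\sigma(s,s')\propto e^{Jss'}$, and let $\rho=(1+\varepsilon(s+s'))\sigma$. As $\varepsilon\to0$,
\[
\ent\rho\sigma\sim\varepsilon^2(1+\tanh J),\qquad\ent{\rho_A}{\sigma_A}=\ent{\rho_B}{\sigma_B}\sim\tfrac12\,\varepsilon^2(1+\tanh J)^2.
\]
Thus $\alpha(J)\ge1+\tanh J\ge2-2e^{-2J}$, and Theorem \ref{thm:main} is proved.

\begin{remark}\label{rem:classical}
For classical distributions, $1+\tanh J$ is the exact constant. The density of $\sigma$ with respect to the uncoupled product measure varies by a factor of at most $e^{2J}$. Under the product measure, $X_A+X_B$ and $X_A-X_B$ have the same variance, for any functions $X_j$ of the two variables. Hence $\Var_\sigma(X_A+X_B)\le e^{2J}\Var_\sigma(X_A-X_B)$. By the parallelogram law, this is the classical form of the hypothesis of Step \ref{step:1} with $\alpha=1+\tanh J$.
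\end{remark}

\begin{remark}\label{rem:example}
Fix $J>0$, and let $n_j=|1\rangle\langle1|$ on each of two qubits. Consider
\[
\sigma\propto\exp\big(-E(n_A+n_B)+J(|00\rangle\langle11|+|11\rangle\langle00|)\big),\qquad E\to\infty.
\]
The leading eigenvector has amplitude asymptotic to $J/2E$ on $|11\rangle$, and the other eigenvalues of $\sigma$ are $O(e^{-E})$. Hence $p=\langle11|\sigma|11\rangle\sim J^2/4E^2$, while $|01\rangle$ and $|10\rangle$ have probability $O(e^{-E})$. The marginals are diagonal, with $\tr[\sigma n_j]\sim p$. It follows that $\langle11|H(\sigma)|11\rangle\sim1/p\to\infty$, and that the correlation coefficient $c$ of $n_A$ and $n_B$ tends to $1$. So neither the mixing norm nor the maximal correlation can account for Theorem \ref{thm:main}.
\end{remark}

\begin{remark}\label{rem:side}
The same states show that the theorem has no version with quantum side information. For every $J>0$ and $\alpha<2$, the inequality
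\[
\ent{\rho_{AR}}{\sigma_A\otimes\rho_R}+\ent{\rho_{BR}}{\sigma_B\otimes\rho_R}\le\alpha\,\ent{\rho_{ABR}}{\sigma\otimes\rho_R}
\]
fails for some $E$ and some state with a qubit $R$. To see this, let $Y_j=n_j-\tr[\sigma n_j]$, $Y=Y_A+Y_B$, $\rho_R=\operatorname{diag}(1-\delta,\delta)$ and, for small $\varepsilon$,
\[
\rho_{ABR}=\sigma\otimes\rho_R+\varepsilon\big(\sigma Y\otimes|0\rangle\langle1|+Y\sigma\otimes|1\rangle\langle0|\big).
\]
In an eigenbasis of $\sigma$, with eigenvalues $s_k$, Proposition \ref{prop:standard}(3) gives
\[
\lim_{\varepsilon\to0}\frac{\ent{\rho_{ABR}}{\sigma\otimes\rho_R}}{\varepsilon^2}=\sum_{k,l}s_k^2\,|Y_{kl}|^2\,\frac{\log((1-\delta)s_k)-\log(\delta s_l)}{(1-\delta)s_k-\delta s_l}.
\]
As $\delta\to0$, this is asymptotic to $\tr[\sigma Y^2]\log(1/\delta)=2(1+c)\tr[\sigma Y_A^2]\log(1/\delta)$. Since $\tr_B[\sigma Y]=(1+c)\,\sigma_AY_A$, and symmetrically for $B$, the same computation gives $(1+c)^2\tr[\sigma Y_A^2]\log(1/\delta)$ for each marginal term. Hence $\alpha\ge1+c$, which tends to $2$ as $E\to\infty$.
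\end{remark}

\begin{remark}
In terms of the conditional relative entropies of \cite{clp2}, namely $D_A(\rho\|\sigma)=\ent\rho\sigma-\ent{\rho_B}{\sigma_B}$ and its analogue $D_B$, the upper bound in \eqref{eq:allJ} says that every state \eqref{eq:gibbs} satisfies
\[
\ent\rho\sigma\le6e^{2J}\big[D_A(\rho\|\sigma)+D_B(\rho\|\sigma)\big].
\]
For example, take an open spin chain with arbitrary on-site terms and pair interactions of norm at most $\kappa\,d^{-\gamma}$ at distance $d$, where $\gamma>2$. Cut it into a left part $A$ and a right part $B$. At any inverse temperature $\beta$, the inequality holds with $J=\beta\kappa\sum_{d\ge1}d^{1-\gamma}$. No overlap or separation between the two parts is needed, and the constant is independent of the length and of the local dimensions.
\end{remark}

\begin{remark}
The hypothesis of \cite{clp} is a special case of \eqref{eq:gibbs}. If $\sigma_{AB}$ has full rank and $h=\norm{H(\sigma_{AB})}_\infty<1$, operator monotonicity of the logarithm gives
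\[
\log(1-h)\le\log\sigma_{AB}-\log(\sigma_A\otimes\sigma_B)\le\log(1+h).
\]
So \eqref{eq:gibbs} holds with $J=\frac12\log\frac{1+h}{1-h}$. Theorem \ref{thm:main} then gives a constant below $2$ for every $h<1$, and the constant $1+h+O(h^{13/12})$ for small $h$.
\end{remark}

\section{Conclusion}

A norm bound on the interaction between two finite dimensional quantum systems is enough for superadditivity of the relative entropy with a constant below $2$. This holds at every temperature and whatever the Hamiltonians of the two systems are. The constant agrees with that of two Ising spins to first order at weak coupling, and its distance from $2$ has the same exponential order at strong coupling. In contrast, no uniform constant below $2$ survives in the presence of a quantum reference system.

We have not determined $\alpha(J)$ exactly. Theorem \ref{thm:main} and Remark \ref{rem:classical} suggest that $\alpha(J)=1+\tanh J$ for all $J$, and this remains open. The factor $\frac16$ and the exponent $\frac{13}{12}$ have not been optimized.

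\end{document}
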